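# Exact Capacity and Ex Post Stability in Thick Proof-of-Stake Delegation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proof-of-stake system with delegation, a set of pool operators is stable if the remaining stake can be placed so that nobody wants to deviate. Kiayias, Koutsoupias, Marmolejo-Cossio and Stouka proved that this is possible when total delegation lies between the total deficit and the total capacity of the pools. We show that their capacity can be too small by an unbounded factor, and we determine the correct one under explicit assumptions. We allow any pool reward that is continuous, bounded, nondecreasing and concave in delegation.

Suppose that there are enough pools, that the agent who sets the delegation rate prefers a solo pool to idleness, and that no non-operator is indifferent between delegating and idling. Then the largest stable amount of delegation is the limit of a monotone iteration. If deficits are also finite, two further conditions make stability *equivalent* to a pair of inequalities: pledges are small relative to pool sizes, and lightly loaded pools are not diluted by one more agent. Without the first, the stable amounts need not form an interval. Without the second, deciding stability is coNP-hard. For capped separable rewards and compactly supported priors that meet analogous conditions, we obtain a zero–one law with explicit thresholds.

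## 1 Introduction

A proof-of-stake (PoS) protocol assigns the work of maintaining a ledger according to stake. Since validation is costly, many protocols let a stakeholder delegate to a stake pool operator (SPO) in exchange for part of the pool's reward. The reward scheme then determines who operates a pool, who delegates and who stays out.

To compare schemes by participation, decentralization or expenditure, a designer must first know which sets of operators occur at equilibrium. An operator with too little delegation cannot cover her costs. An operator with too much owes her delegators more than the extra stake brings in. In either case she may prefer to close her pool and delegate. What she would earn by doing so depends on how full the *other* pools are, and this dependence is our subject.

### 1.1 Related Work and Motivation

The closest work is that of Kiayias, Koutsoupias, Marmolejo-Cossio and Stouka [7]. Building on the reward sharing schemes of Brünjes et al. [1], they introduce proper delegation games. Their main theorem [7, Section 4] says that a rule $f$ for selecting operators is ex post SPO stable whenever
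$$0<Def(f)\le Del(f)\le Cap(f).$$
Here $Del(f)$ is the stake available for delegation, while $Def(f)$ and $Cap(f)$ add up lower and upper bounds computed separately for each pool. The model, these bounds, and the idea of distributing delegation between them are due to [7].

Their bounds credit a deviating operator with the full delegation rate on all of her stake. Under the rules of the game, however, a pool that cannot afford this rate shares its reward proportionally, and the deviation itself can push pools into that state. Lemma 15 of [7] is stated as an equivalence, but for this reason only its sufficiency direction holds in general (see Example 20). Their theorem needs only that direction.

Other equilibrium analyses of pooling concern different games. Gersbach et al. [2] study a continuum of agents, some of them malicious. Kiayias, Koutsoupias, Markakis and Tsamopoulos [6] compare Shapley and proportional sharing in oceanic games. Dilution under proportional sharing is the theme of the concave pro-rata games of Johnson et al. [4]. We know of no work that sharpens the condition of [7].

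Two of our techniques are classical. The construction of a greatest solution by monotone iteration is in the tradition of Tarski [8]. Pairing monotonicity with a scaling inequality is familiar from Yates's work on power control [9].

### 1.2 Overview

**Necessity.** Our necessary conditions use two basic assumptions. The set of operators is *thick*, meaning that total operating costs exceed an explicit bound, which happens once there are enough pools. The draw of types is *anchored*, meaning that the agent who sets the rate prefers a solo pool to idleness. If no non-operator is indifferent about delegating, the largest stable amount of delegation is then exactly a quantity $Cap^*(f)\ge Cap(f)$.

**An exact condition.** Suppose also that deficits are finite, as the condition of [7] requires. Under two further assumptions, *light pledges* and *uncrowded pools*, $f$ is stable if and only if
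$$Def^*(f)\le Del(f)\le Cap^*(f).$$
Here $Def^*(f)\le Def(f)$, and the two differ in a single explicit term.

**Sharpness.** Already for proper games, we show the following:

- The ratio $Cap^*(f)/Cap(f)$ can be arbitrarily large.
- Without light pledges, the stable amounts can have a gap.
- Without uncrowded pools, deciding stability is coNP-hard.

### 1.3 Roadmap of our Results

Section 2 defines the game. Section 3 characterizes equilibria with a positive rate and a thick set of operators. Section 4 studies how much delegation these operators can hold. Section 5 proves the main result, Theorem 17, and the zero–one law. Section 6 treats computation, examples and hardness, and Section 7 lists what remains open.

## 2 The Delegation Game

There are $n$ agents. Agent $i$ has stake $s_i>0$, operating cost $c_i>0$ and idle utility $\epsilon_i>0$. A public constant $c_{min}\ge0$ is a lower bound on all costs, and $s_{max}=\max_i s_i$.

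**Player Strategies.** An agent stays idle, operates a pool with her whole stake as pledge, or divides her whole stake among the pools of other agents. A pool is *active* if its owner operates it. The stake delegated to an active pool $j$ is its *load* $\beta_j$, and its *size* is $\sigma_j=s_j+\beta_j$. Superscripts carry over, so that $\sigma_j^*=s_j+\beta_j^*$, for example. We write $|\beta|=\sum_j\beta_j$.

**Rewards.** An active pool $j$ with load $x$ receives $\rho_j(x)=\rho(s_j,x)\ge0$. Put
$$Y_j(x)=\frac{\rho_j(x)}{s_j+x},\qquad \alpha_i=\frac{\rho_i(0)-c_{min}}{s_i}\le Y_i(0).$$
We call $Y_j$ the *yield* of pool $j$. The *rate* $r$ of a profile is the largest $\alpha_i$ among delegators, or $0$ if there are none. An active pool pays $\min\{r,Y_j(\beta_j)\}$ per delegated unit, and is *feasible* if $Y_j(\beta_j)\ge r$. Inactive pools pay nothing.

**Utilities.** An idle agent gets $\epsilon_i$, and a delegator gets the sum of her payments. An operator gets
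$$\rho_j(\beta_j)-\beta_j\min\{r,Y_j(\beta_j)\}-c_j.$$
These are the payoffs of [7, Definitions 7 and 9], with the feasible and infeasible cases written as one formula.

**Definition 1 (Concave and proper games).** The game is *concave* if every $\rho_j$ is continuous, bounded, nondecreasing and concave. As in [7], it is *proper* if
$$\rho(s,x)=a(s)+b(s)\min\{x,\tau-s\},$$
where $a,b\ge0$, $s_{max}<\tau$, and $(a(s)-c)/s$ is increasing in $s$.

Proper games are concave, and all games below are concave. The superlevel sets of $Y_j$ are then intervals, so $Y_j$ is quasi-concave. Since $\rho_j$ is nondecreasing, we also have
$$Y_j(x')\ge\frac{s_j+x}{s_j+x'}\,Y_j(x)\qquad\text{for }x'\ge x.\tag{1}$$

## 3 Equilibria in Concave Delegation Games

Throughout Sections 3 and 4 we fix a nonempty set $S$ of operators and a rate $r>0$. We abbreviate pure Nash equilibrium to PNE.

### 3.1 Structural Results regarding Best Responses

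**Lemma 2.** *In any PNE, no stake is delegated to an inactive pool. Hence a non-operator $i$ who opens a pool gets $\rho_i(0)-c_i$.*

*Proof.* A delegator $i$ earns at least $\epsilon_i>0$, so some active pool $j$ pays her a positive amount. If she delegates $x$ to it and the others delegate $y$, that amount is
$$\min\Big\{rx,\ \rho_j(y+x)\frac{x}{s_j+y+x}\Big\}.$$
Once positive, this is strictly increasing in $x$. Moving stake from an inactive pool to $j$ leaves the rate unchanged, so it would be profitable. ∎

If an operator or idle agent $i$ becomes a delegator, the rate changes to $q_i=\max\{r,\alpha_i\}$. Her best utility from such a deviation is
$$V_i(\beta)=\max\Big\{\sum_{j\in S\setminus\{i\}}x_j\min\{q_i,Y_j(\beta_j+x_j)\}\ :\ x\ge0,\ \sum_jx_j\le s_i\Big\}.$$
Allowing $\sum_jx_j<s_i$ changes nothing, because each summand is nondecreasing in $x_j$. The function $V_i$ is continuous and at most $q_is_i$. The analysis in [7] replaces $V_i$ by this upper bound.

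The operator of a feasible pool with load $x$ earns $u_j(x)=\rho_j(x)-rx-c_j$. This function is continuous, concave and tends to $-\infty$. It satisfies
$$Y_j(x)=r+\frac{u_j(x)-rs_j+c_j}{s_j+x}.\tag{2}$$
In particular, $u_j(x)\ge rs_j$ implies $Y_j(x)>r$.

**Definition 3 (Sustainable loads).** Let $W_j(\beta)=\max\{\epsilon_j,\,rs_j,\,V_j(\beta)\}$. A vector $\beta\in\mathbb R_{\ge0}^S$ is *sustainable* if $u_j(\beta_j)\ge W_j(\beta)$ for all $j\in S$. We let $T=\{|\beta|:\beta\text{ is sustainable}\}$.

**Definition 4 (Thickness).** The set $S$ is *thick* if $\sum_{j\in S\setminus\{i\}}c_j\ge2rs_{max}$ for every agent $i$.

**Lemma 5 (Feasible pools).** *Suppose that $S$ is thick. In a PNE with operators $S$, rate $r$ and loads $\beta$, every active pool is feasible, and $V_i(\beta)\ge rs_i$ for every agent $i$.*

*Proof.* Thickness forces $|S|\ge2$. Put
$$\Lambda=\sum_{j\in S}s_j,\qquad z=\min_{j\in S}\min\{r,Y_j(\beta_j)\},\qquad m_j=\rho_j(\beta_j)-z\sigma_j\ge0.$$
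Operators have positive utility, so $z>0$. Operator $j$ pays at least $z$ per delegated unit, so her utility is at most $zs_j+m_j-c_j$. The equilibrium condition gives
$$m_j\ge c_j+V_j(\beta)-zs_j.\tag{3}$$

Let $j$ spread her stake over the other pools in proportion to their pledges. Each size grows by a factor of at most $\Lambda/(\Lambda-s_j)$. By (1), $V_j(\beta)\ge zs_j(1-s_j/\Lambda)$, so $m_j\ge c_j-zs_j^2/\Lambda$. For every agent $i$, thickness now gives
$$\sum_{j\in S\setminus\{i\}}m_j\ge2rs_{max}-zs_{max}\ge zs_i.$$

By (1), pool $j$ can accept up to $m_j/z$ further stake while keeping yield at least $z$. Thus $V_i(\beta)\ge zs_i$ for all $i$. Substituting this into (3) gives $m_j\ge c_j>0$, that is, $Y_j(\beta_j)>z$ for every $j\in S$. By the definition of $z$, this is possible only if $z=r$. ∎

### 3.2 Putting Everything Together

**Theorem 6.** *A profile with operators $S$, rate $r>0$ and loads $\beta$ is a PNE if the following hold:*

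1. *Every delegator $i$ uses only active pools and has $rs_i\ge\epsilon_i$.*
2. *Every idle agent $i$ has $\epsilon_i\ge\max\{\rho_i(0)-c_i,\ V_i(\beta)\}$.*
3. *The vector $\beta$ is sustainable.*

*If $S$ is thick, these conditions are also necessary.*

*Proof.* Assume the three conditions. By (2), all active pools are feasible. Operator $j$ therefore earns $u_j(\beta_j)$ and has no profitable deviation. A delegator earns $rs_i\ge\epsilon_i$, and no other delegation pays more. Opening a pool would give her $\rho_i(0)-c_i\le\alpha_is_i\le rs_i$. Condition 2 covers the idle agents.

Conversely, consider a PNE with $S$ thick. By Lemmas 2 and 5, delegators use only active pools and earn $rs_i$, operators earn $u_j(\beta_j)$, and $V_j(\beta)\ge rs_j$. The three conditions then follow from the absence of profitable deviations. ∎

## 4 Pool Deficit and Capacity

We now describe the set $T$, starting from the quantities of [7].

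**Definition 7 (Deficit and capacity).** The set $S$ is *viable* if, for each $j\in S$, the set
$$\{x\ge0:u_j(x)\ge\max\{\epsilon_j,q_js_j\}\}$$
is nonempty. It is then an interval $[\beta_j^-,\beta_j^+]$, and we put $Def=|\beta^-|$ and $Cap=|\beta^+|$. If $S$ is not viable, we put $Def=\infty$ and $Cap=-\infty$.

For proper games, the defining inequality is a rearrangement of the gap inequality in [7, Lemma 15]. (The display defining $Cap(f)$ in [7] has $\beta^-$ where $\beta^+$ is intended.) Since $W_j\le\max\{\epsilon_j,q_js_j\}$, operator $j$'s constraint holds on $[\beta_j^-,\beta_j^+]$ whatever the other loads are. Hence
$$[Def,Cap]\subseteq T\qquad\text{if $S$ is viable.}\tag{4}$$

### 4.1 The Exact Capacity

Let $U_j(v)=\max\{x\ge0:u_j(x)\ge v\}$ whenever this set is nonempty. Then $U_j$ is nonincreasing and $u_j(U_j(v))=v$.

Yields may rise with load, so $W_j$ is not monotone in general. It is monotone for the comparisons we need.

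**Lemma 8.** *Suppose that $u_j(\beta_j)\ge v_j\ge rs_j$ and $\beta'_j\ge U_j(v_j)$ for all $j\in S$. Then $W_j(\beta')\le W_j(\beta)$ for all $j\in S$.*

*Proof.* Fix $j$ and let $U=U_j(v_j)$, so that $\beta_j\le U\le\beta_j'$. The numerator in (2) is positive at $U$.

For $x\in[\beta_j,U]$, concavity gives $u_j(x)\ge u_j(U)$, so $Y_j(x)\ge Y_j(U)$. For $x>U$ we have $u_j(x)<u_j(U)$, so $Y_j(x)<Y_j(U)$. By quasi-concavity, $Y_j$ is therefore nonincreasing on $[U,\infty)$.

It follows that $Y_j(\beta_j'+x)\le Y_j(\beta_j+x)$ for all $x\ge0$. Indeed, if $\beta_j+x\le U$ we compare both sides with $Y_j(U)$, and otherwise we use monotonicity. The claim follows from the definitions of $V$ and $W$. ∎

Consider the iteration
$$\beta_j^0=U_j(\max\{\epsilon_j,rs_j\}),\qquad \beta_j^{h+1}=U_j\big(W_j(\beta^h)\big).\tag{5}$$
We say that it *fails* if one of these values is undefined.

**Lemma 9 (Greatest sustainable vector).** *If (5) fails, then $T=\emptyset$. Otherwise it decreases to a vector $\beta^*$ with $u_j(\beta_j^*)=W_j(\beta^*)$ for all $j$, and every sustainable $\beta$ satisfies $\beta\le\beta^*$.*

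*Proof.* Let $\beta$ be sustainable. We show by induction that $\beta^h$ is defined and that
$$\beta_j^h\ge U_j(W_j(\beta))\ge\beta_j\qquad\text{for all }j.$$
For $h=0$ this follows from $W_j(\beta)\ge\max\{\epsilon_j,rs_j\}$. Given the claim for $h$, Lemma 8 with $v_j=W_j(\beta)$ yields $W_j(\beta^h)\le W_j(\beta)\le u_j(\beta_j)$. This gives the claim for $h+1$.

Now suppose that the iteration does not fail. Clearly $\beta^1\le\beta^0$. If $\beta^{h+1}\le\beta^h$, apply Lemma 8 to the pair $\beta^{h+1},\beta^h$ with $v_j=W_j(\beta^h)$. It gives $W_j(\beta^h)\le W_j(\beta^{h+1})$, so $\beta^{h+2}\le\beta^{h+1}$. The sequence is nonnegative and therefore converges. By continuity, the identity $u_j(\beta_j^{h+1})=W_j(\beta^h)$ passes to the limit. ∎

We define the *exact capacity* as $Cap^*=|\beta^*|=\max T$, with $Cap^*=-\infty$ if $T=\emptyset$. To reach the totals between $Cap$ and $Cap^*$, we shrink all pools by a common factor.

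**Lemma 10 (Scaling).** *If $\beta\le\beta'$ and $\sigma_j'\le\theta\sigma_j$ for all $j$, then $W_j(\beta)-W_j(\beta')\le(1-1/\theta)q_js_j$ for all $j$.*

*Proof.* Here $\theta\ge1$, and (1) gives $Y_l(\beta'_l+x)\ge Y_l(\beta_l+x)/\theta$ for all $l\in S$ and $x\ge0$. So $V_j(\beta')\ge V_j(\beta)/\theta$. Since $V_j(\beta)\le q_js_j$, the bound holds for $V_j$, and hence for $W_j$. ∎

For viable $S$, let $-\gamma_j\le0$ be the right derivative of $u_j$ at $\beta_j^+$. Concavity gives
$$u_j(x)-u_j(x')\ge\gamma_j(x'-x)\qquad\text{for }\beta_j^+\le x\le x'.\tag{6}$$

**Definition 11 (Light pledges).** A viable set $S$ has *light pledges* if $q_js_j\le\gamma_j\sigma_j^*$ for all $j\in S$.

In a proper game with $b(s_j)>r$, we have $\sigma_j^*\ge\sigma_j^+\ge\tau$ and $\gamma_j=r$. It is then enough that $q_js_j\le r\sigma_j^+$, which can be checked without computing $\beta^*$.

**Lemma 12.** *If $S$ is viable and has light pledges, then $[Def,Cap^*]\subseteq T$.*

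*Proof.* The vector $\beta^+$ is sustainable, so $\beta^+\le\beta^*$. For $\theta\ge1$, let $\beta(\theta)$ be the load vector with sizes $\max\{\sigma_j^+,\sigma_j^*/\theta\}$. We check that it is sustainable.

If $\beta_j(\theta)=\beta_j^+$, operator $j$'s constraint holds automatically. Otherwise (6), light pledges and Lemma 10 give, in this order,
$$u_j(\beta_j(\theta))\ge W_j(\beta^*)+\gamma_j(1-1/\theta)\sigma_j^*\ge W_j(\beta^*)+(1-1/\theta)q_js_j\ge W_j(\beta(\theta)).$$
As $\theta$ grows, $|\beta(\theta)|$ moves continuously from $Cap^*$ to $Cap$. The remaining totals are covered by (4). ∎

### 4.2 The Exact Deficit

Assume in this subsection that $S$ is viable. Given a sustainable $\beta$, call operator $j$ *short* if $\beta_j<\beta_j^-$. Then $W_j(\beta)\le u_j(\beta_j)<\max\{\epsilon_j,q_js_j\}$, so
$$V_j(\beta)<q_js_j\quad\text{and}\quad r<q_j=\alpha_j\qquad\text{for every short }j.\tag{7}$$

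Under a weak assumption, $Def$ is correct to within the size of one pool, however many pools there are.

**Lemma 13.** *If $Y_j(\beta_j^-)\ge q_j$ for all $j\in S$, then every element of $T$ exceeds $Def-\max_j\sigma_j^-$. In a proper game with $b(s_j)\ge\alpha_j$ for all $j\in S$, every element of $T$ exceeds $Def-\tau$.*

*Proof.* Let $\beta$ be sustainable, and let $I$ be its set of short operators. We may assume $I\ne\emptyset$. For $j\in I$, (7) gives $Y_j(0)\ge q_j$, so $Y_j\ge q_j$ on $[0,\beta_j^-]$ by quasi-concavity.

Choose $i\in I$ with the least $q_i$. If $\sum_{j\in I\setminus\{i\}}(\beta_j^--\beta_j)\ge s_i$, she could place all her stake at yields of at least $q_i$, contradicting (7). Hence $Def-|\beta|<s_i+\beta_i^-=\sigma_i^-$.

In a proper game, $u_j$ decreases beyond $\tau-s_j$, so $\sigma_j^-\le\tau$. Thus $Y_j(\beta_j^-)$ is a weighted average of $Y_j(0)$ and $b(s_j)$, both at least $\alpha_j$. It also exceeds $r$ by (2). ∎

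For an exact value, number the operators so that $q_1\ge q_2\ge\cdots$, and put $\Delta=\max_j\beta_j^-$.

**Definition 14 (Uncrowded pools).** A viable set $S$ with $|S|\ge2$ is *uncrowded* if $\min\{q_1,Y_j(\cdot)\}$ is nondecreasing on $[0,2\Delta+s_{max}]$ for every $j\in S$. In this case we put
$$w=s_1\max_{j\in S\setminus\{1\}}\min\{q_1,Y_j(\beta_j^-+s_1)\},\qquad \tilde\beta=\min\{x\ge0:u_1(x)\ge\max\{\epsilon_1,w\}\},$$
and define the *exact deficit* as $Def^*=Def-\beta_1^-+\tilde\beta$.

Since $w\le q_1s_1$, the number $\tilde\beta$ exists and is at most $\beta_1^-$. In a proper game, the monotonicity condition holds, for example, if $\tau\ge2s_{max}+2\Delta$ and $b(s_j)\ge a(s_j)/s_j$ for all $j\in S$.

**Lemma 15.** *If $S$ is viable and uncrowded, then $\min T=Def^*$ and $[Def^*,Def]\subseteq T$.*

*Proof.* Let $\beta$ be sustainable with $|\beta|<Def$, and let $i$ be the short operator with the largest index. For $j<i$, (7) gives $q_j\ge q_i>r$, so $q_j=\alpha_j$. If such a $j$ had $\beta_j\le2\Delta$, then
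$$\min\{q_1,Y_j(\beta_j+s_i)\}\ge\min\{q_1,Y_j(0)\}\ge q_j\ge q_i.$$
This would give $V_i(\beta)=q_is_i$, contradicting (7). So $\beta_j>2\Delta$ for all $j<i$, and $i$ is the only short operator.

If $i>1$, pool 1 exceeds its deficit by more than $\Delta$, while pool $i$ falls short by at most $\Delta$. This contradicts $|\beta|<Def$. Hence $i=1$, and $\beta_j^-\le\beta_j\le\beta_j^-+\Delta\le2\Delta$ for all $j>1$. Because $S$ is uncrowded, operator 1 can earn at least $w$ by delegating to a single pool. So $\beta_1\ge\tilde\beta$ and $|\beta|\ge Def^*$.

Conversely, take $\beta_j=\beta_j^-$ for $j>1$ and any $\beta_1\in[\tilde\beta,\beta_1^-]$. Only operator 1's constraint needs checking. Because $S$ is uncrowded, no unit of her stake can earn more than $w/s_1$, so $V_1(\beta)\le w$. The same monotonicity and $Y_j(\beta_j^-)>r$ give $w\ge rs_1$. By concavity, $u_1(\beta_1)\ge\max\{\epsilon_1,w\}\ge W_1(\beta)$. ∎

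## 5 The Bayesian Setting

### 5.1 Ex Post Stability

We follow the framework of [7]. Types $t_i=(s_i,c_i,\epsilon_i)$ are drawn independently from a prior $\mathcal X$. A *partial ex ante strategy* is a map $f$ from types to $\{0,1\}$, and it selects the operators $S=\{i:f(t_i)=1\}$. It is *ex post SPO stable* for a draw, or simply *stable*, if some PNE has exactly these operators.

Call a non-operator *willing* if $\alpha_is_i\ge\epsilon_i$. We consider draws with at least one operator and one willing non-operator, as the condition of [7] also requires. Let $r>0$ be the largest $\alpha_i$ of a willing non-operator, and put
$$Del(f)=\sum_{i\notin S:\ rs_i\ge\epsilon_i}s_i.$$
All notions of Sections 3 and 4 now refer to this $S$ and $r$, and we write $Def(f)$, $Cap^*(f)$ and so on.

**Definition 16 (Anchors and ties).** The draw is *anchored* if some $p\notin S$ has $\alpha_p=r$ and $\rho_p(0)-c_p>\epsilon_p$. It is *tie-free* if $rs_i\ne\epsilon_i$ for all $i\notin S$. A set $D$ is *admissible* if
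$$\{i\notin S:rs_i>\epsilon_i\}\subseteq D\subseteq\{i\notin S:rs_i\ge\epsilon_i\}.$$

The agent who defines $r$ already satisfies $\rho_p(0)-c_{min}\ge\epsilon_p$. Anchoring asks that this inequality hold strictly with her own cost.

**Theorem 17 (Main theorem).** *Consider such a draw in a concave delegation game.*

1. *If $Del(f)\in T$, then $f$ is stable. In particular, if $S$ is viable and has light pledges, then $f$ is stable whenever $Def(f)\le Del(f)\le Cap^*(f)$.*
2. *If $S$ is thick and the draw is anchored, then $f$ is stable if and only if $\sum_{i\in D}s_i\in T$ for some admissible $D$. If the draw is also tie-free, then $f$ is stable when $Del(f)=Cap^*(f)$ and is not stable when $Del(f)>Cap^*(f)$.*
3. *Suppose that the draw is anchored and tie-free, and that $S$ is thick, viable and uncrowded with light pledges. Then*
$$f\text{ is ex post SPO stable}\iff Def^*(f)\le Del(f)\le Cap^*(f).$$

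By (4), the first sentence of part 1 contains the theorem of [7] with no additional assumption.

*Proof.* Let $D$ be an admissible set that contains an agent with $\alpha_i=r$, and suppose that $\sum_{i\in D}s_i=|\beta|$ for a sustainable $\beta$. Let each $i\in D$ delegate $s_i\beta_j/|\beta|$ to pool $j$, and let the other non-operators be idle.

A non-operator with $\alpha_i>r$ is not willing. She has $rs_i<\alpha_is_i<\epsilon_i$ and is therefore idle. So the profile has rate $r$, and every idle agent has $q_is_i\le\epsilon_i$. Both deviation payoffs in condition 2 of Theorem 6 are at most $q_is_i$, so the profile is a PNE.

The largest admissible set contains the agent who defines $r$. Together with Lemma 12, this proves part 1. In an anchored draw, $rs_p\ge\rho_p(0)-c_p>\epsilon_p$, so every admissible set contains $p$. This proves sufficiency in part 2.

For necessity, take a PNE with operators $S$. By Lemma 2, agent $p$ cannot be idle, so she delegates and the rate is at least $r$. The delegator $i$ who sets the rate earns at least $\epsilon_i$ and at most $\alpha_is_i$. She is therefore willing, and the rate equals $r$. By Theorem 6, the loads are sustainable, they sum to the delegators' stake, and each delegator has $rs_i\ge\epsilon_i$. By Lemma 5, each idle agent has $\epsilon_i\ge V_i(\beta)\ge rs_i$. Thus the delegators form an admissible set.

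In a tie-free draw, the only admissible total is $Del(f)$. Lemma 9 then gives the rest of part 2. Under the assumptions of part 3, Lemmas 9, 12 and 15 give $T=[Def^*(f),Cap^*(f)]$. ∎

### 5.2 Large Populations

As the population grows, the vector $\beta^*$ is governed by a single number, the highest yield on offer.

Consider a proper game with continuous $a$ and $b$. Let $\mathcal X$ have compact support in $(0,\tau)\times(0,\infty)^2$, and let $f$ be measurable with $0<\Pr[f=1]<1$. Let $K_0$ and $K_1$ be the supports of $\mathcal X$ conditioned on $f=0$ and on $f=1$. For a type $t=(s,c,\epsilon)$, put
$$\alpha_t=\frac{a(s)-c_{min}}s,\qquad \bar r=\max_{t\in K_0}\alpha_t,\qquad q_t=\max\{\bar r,\alpha_t\},\qquad P_t=\rho(s,\tau-s).$$
For $y\in[\bar r,\infty]$, define
$$\sigma_t(y)=s+\frac{P_t-c-\max\{\epsilon,\ s\min\{q_t,y\}\}}{\bar r}.$$
This is the largest size that the operator accepts when other pools offer yield $y$. It is nonincreasing in $y$, and the capacity of [7] corresponds to $y=\infty$.

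We assume population versions of anchoring, absence of ties and viability:

- **(A1)** Every $t\in K_0$ with $\alpha_t=\bar r$ has $a(s)-c>\epsilon$, and $\Pr[f=0,\ \bar rs=\epsilon]=0$.
- **(A2)** Every $t\in K_1$ has $b(s)>\bar r$ and $\sigma_t(\infty)\ge\tau$.

Condition (A1) implies $\bar r>0$. Define
$$y^*=\min\{y\ge\bar r:\ P_t\le y\,\sigma_t(y)\text{ for all }t\in K_1\}.$$
This set is closed and contains all large $y$. It omits $\bar r$, because $\bar r\sigma_t(\bar r)\le P_t-c$. Finally, put
$$\mathrm{del}=\mathbb E\big[(1-f)\,s\,\mathbb I(\bar rs\ge\epsilon)\big],\qquad \mathrm{def}=\mathbb E\Big[f\cdot\frac{\max\{\epsilon,q_ts\}+c-a(s)}{b(s)-\bar r}\Big],\qquad \mathrm{cap}^*=\mathbb E\big[f\cdot(\sigma_t(y^*)-s)\big].$$

**Theorem 18 (Zero–one law).** *In this setting, assume (A1) and (A2). Each conclusion below holds with probability $1-e^{-\Omega(n)}$.*

1. *If $\mathrm{del}>\mathrm{cap}^*$, then $f$ is not stable.*
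2. *If $\mathrm{def}<\mathrm{del}<\mathrm{cap}^*$ and $q_ts<\bar r\sigma_t(y^*)$ on $K_1$, then $f$ is stable.*
3. *If $\mathrm{del}<\mathrm{def}$ and $b(s)\ge\alpha_t$ on $K_1$, then $f$ is not stable.*

*Proof.* We write w.h.p. for probability $1-e^{-\Omega(n)}$. We write $X_n\approx x$ if, for each fixed $\eta>0$, w.h.p. $|X_n-x|\le\eta$. By Hoeffding's inequality [3], an average of $n$ bounded i.i.d. variables is $\approx$ its mean. In particular, a fixed nonempty relatively open subset of $K_1$ w.h.p. contains the types of $\Omega(n)$ operators. The same holds for $K_0$ and non-operators.

*Step 1: rate, delegation and deficit.* By (A1) and compactness, $a(s)-c>\epsilon$ for all $t\in K_0$ with $\alpha_t$ close enough to $\bar r$. So w.h.p. the non-operator with the largest $\alpha_i$ anchors the draw, and we have $r\le\bar r$ and $r\approx\bar r$. Costs are bounded away from zero, so $S$ is w.h.p. thick.

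Lowering the rate does not decrease $u_j$ or increase $q_j$. Hence (A2) makes $S$ viable, with $\sigma_j^*\ge\sigma_j^+\ge\tau$ and $\gamma_j=r$.

For fixed $\eta>0$, every admissible total w.h.p. lies between
$$\sum_{i\notin S}s_i\,\mathbb I((\bar r-\eta)s_i>\epsilon_i)\quad\text{and}\quad\sum_{i\notin S}s_i\,\mathbb I(\bar rs_i\ge\epsilon_i).$$
By (A1), the smallest and largest admissible totals, divided by $n$, are therefore both $\approx\mathrm{del}$. The deficit $\beta_j^-$ is the fraction in the definition of $\mathrm{def}$, evaluated at rate $r$. Uniform continuity gives $Def(f)/n\approx\mathrm{def}$.

*Step 2: a lower bound on $\beta^*$.* Give each pool the size $\sigma_{t_j}(y^*)\ge\tau$. All yields are then at most $y^*$, and they remain so under further delegation. Since $r\le\bar r\le y^*$,
$$W_j\le\max\{\epsilon_j,\ s_j\min\{q_{t_j},y^*\}\}.$$
The right side is operator $j$'s utility at rate $\bar r$, which is at most her utility at rate $r$. So these loads are sustainable, and $\sigma_j^*\ge\sigma_{t_j}(y^*)$ by Lemma 9.

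*Step 3: an upper bound on $\beta^*$.* Fix $\hat y\in[\bar r,y^*)$. The function
$$y\mapsto\max_{t\in K_1}P_t/\sigma_t(y)-y$$
is continuous and positive on $[\bar r,\hat y]$. Let $3\zeta$ be its minimum there, and put $y_l=\bar r+l\zeta$. For each of the finitely many $y_l\le\hat y$, the set
$$A_l=\{t\in K_1:P_t/\sigma_t(y_l)>y_l+2\zeta\}$$
is nonempty and relatively open. So w.h.p. each $A_l$ contains the types of $\Omega(n)$ operators.

Fix $\omega>0$ small enough that $P_t/(\sigma+2\omega)\ge P_t/\sigma-\zeta$ for all $t\in K_1$ and $\sigma\ge\tau$. We claim that w.h.p.
$$\sigma_j^*\le\sigma_{t_j}(y_l)+\omega\qquad\text{for all }j\in S,\tag{8}$$
for every $l$ up to and including the first with $y_l>\hat y$. By Lemma 9,
$$\sigma_j^*=s_j+\big(P_{t_j}-c_j-W_j(\beta^*)\big)/r.\tag{9}$$
For $l=0$, (8) follows from (9), since $W_j\ge\max\{\epsilon_j,rs_j\}$ and $r\approx\bar r$.

Suppose that (8) holds for some $l$ with $y_l\le\hat y$. Let operator $j$ spread her stake evenly over the other pools with types in $A_l$. For large $n$ she adds at most $\omega$ to each, so each keeps a yield of at least
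$$\frac{P_t}{\sigma_t(y_l)+2\omega}\ge y_l+\zeta=y_{l+1}.$$
Hence $W_j(\beta^*)\ge\max\{\epsilon_j,s_j\min\{q_j,y_{l+1}\}\}$. Now (9) and $r\approx\bar r$ give (8) for $l+1$.

We conclude that w.h.p. $\sigma_j^*\le\sigma_{t_j}(\hat y)+\omega$ for all $j$. Since $y^*-\hat y$ and $\omega$ can be arbitrarily small, Steps 2 and 3 give $Cap^*(f)/n\approx\mathrm{cap}^*$.

*Step 4: conclusion.* Claim 1 follows from Theorem 17(2). Under the hypothesis of claim 2, compactness and Step 2 show that w.h.p. $q_js_j\le r\sigma_j^*$ for all $j$. The pledges are then light, and Theorem 17(1) applies. Claim 3 follows from Lemma 13 and Theorem 17(2). ∎

## 6 Computational Methods and Results

### 6.1 Computing the Exact Capacity

Suppose that the game is proper, $S$ is viable and $b(s_j)>r$ for all $j\in S$. All iterates of (5) then have sizes at least $\tau$, so evaluating $V_j$ is a separable concave maximization. In any concave game, the iteration converges geometrically when pledges are strictly light.

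**Proposition 19.** *Let $S$ be viable, and suppose that $q_js_j\le\kappa\gamma_j\sigma_j^*$ for all $j\in S$, where $\kappa<1$. Then the error $e_h=\max_j\sigma_j^h/\sigma_j^*-1$ satisfies $e_{h+1}\le\kappa e_h$.*

*Proof.* Apply (6), and then Lemma 10 with $\theta=1+e_h$:
$$\gamma_j(\sigma_j^{h+1}-\sigma_j^*)\le u_j(\beta_j^*)-u_j(\beta_j^{h+1})=W_j(\beta^*)-W_j(\beta^h)\le e_hq_js_j\le\kappa e_h\gamma_j\sigma_j^*.$$
The hypothesis forces $\gamma_j>0$, so we may divide by $\gamma_j\sigma_j^*$. ∎

### 6.2 Examples

**Baseline Parameter Settings.** The baseline of [7] has $a(s)=b(s)=s$, $\tau=200$, Pareto stakes on $[1,100]$, costs in $[0.4,0.6]$ and $\epsilon=0.01$. Let $f$ select the agents whose stake is at least a threshold in $[10,60]$. Then $0.96\le\bar r\le q_t<1$, and $\sigma_t(\infty)-s\ge100s-0.2$ on $K_1$.

Conditions (A1) and (A2) and both side conditions of Theorem 18 hold, so the thresholds $\mathrm{def}$ and $\mathrm{cap}^*$ apply. Since $\sigma_t(y^*)-\sigma_t(\infty)\le s/24$, the capacity of [7] is asymptotically within $0.1\%$ of the exact one here. Other proper games behave very differently.

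**Example 20 (An unbounded gap).** Let $Q\ge2$, $c_{min}=0$, $a(s)=Qs^2$, $b=3$ and $\tau=2$. There are $k\ge3$ operators, each with stake 1 and cost 1. Non-operators have stake $1/Q$ and cost $1/(4Q)$, and all idle utilities equal $1/(4Q)$. Then $r=1$ and $q_j=Q$ for $j\in S$. The set $S$ is thick, and the draw is anchored and tie-free.

Here $u_j(x)=Q-1+3\min\{x,1\}-x$, so $[\beta_j^-,\beta_j^+]=[1/2,2]$ and $Cap(f)=2k$. If every pool has load $Q$, then $u_j=2$, while $V_j\le(Q+3)/(Q+1)\le2$. These loads are sustainable, so $\sigma_j^*\ge Q+1$ and the pledges are light. Thus $f$ is stable whenever $k/2\le Del(f)\le Qk$, and $Cap^*(f)/Cap(f)\ge Q/2$.

**Example 21 (Light pledges cannot be dropped).** Modify Example 20 by taking $Q=12$, $b=48$, $\tau=3/2$ and operator cost $47/2$. Then $\beta_j^-=\beta_j^+=1/2$. We have $Y_j\ge12$ on $[0,2]$, so $S$ is uncrowded. With load 8 in every pool, $u_j=9/2$ and $V_j\le4$. Hence $Cap^*(f)\ge8k$.

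Suppose that $\beta$ is sustainable with $|\beta|=k$. For any $j$, the other pools can accept at least $2(k-1)-k\ge1$ further stake at loads of at most 2. So $V_j(\beta)=12$ for all $j$. This forces every load to equal $1/2$, a contradiction.

With $12k$ non-operators, $f$ is therefore not stable, although $Def^*(f)\le Del(f)=k\le Cap^*(f)$. Every assumption of Theorem 17(3) other than light pledges holds.

### 6.3 Hardness with Crowded Pools

Lemma 13 leaves a window of width $\tau$ below $Def(f)$. If pools may be crowded, deciding stability inside this window is hard.

**Theorem 22.** *Fix $c_{min}=0$ and the proper reward function with $a(s)=s^3$, $b=5$ and $\tau=4$. Let $f$ select the agents with $c>1$. Given rational types, deciding whether $f$ is stable is coNP-hard. This holds even for anchored, tie-free draws in which $S$ is thick and viable with light pledges.*

*Proof.* We reduce from the NP-complete problem PARTITION [5]: given positive integers $w_1,\dots,w_m$ with sum $2M$, decide whether some subset sums to the integer $M$. We may assume that every $w_j<M$. Put $x_j=2w_j/M\in(0,2)$, so that $\sum_jx_j=4$, and put $\delta=1/(4mM^2)$.

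*Construction.* All idle utilities are $1/4$. The agents are as follows:

- Operators $j=1,\dots,m$ have stake 1 and cost $12-4x_j$.
- Operator 0 has stake 2 and cost 4.
- There are $3m-4$ non-operators with stake 1 and one with stake $1-\delta$, all with cost $1/4$.

Then $r=1$, $q_0=4$ and $q_j=1$ for $j\ge1$. The draw is anchored and tie-free, and $S$ is thick. Direct calculation gives
$$[\beta_j^-,\beta_j^+]=[3-x_j,\ 3+4x_j],\qquad u_0(x)=4+5\min\{x,2\}-x,\qquad[\beta_0^-,\beta_0^+]=[1,6].$$
Every operator satisfies $q_js_j\le r\sigma_j^+$, so the pledges are light. Moreover, $Def(f)=3m-3$ and $Del(f)=Def(f)-\delta$.

Pools $1,\dots,m$ have a common yield function $Y$, with
$$4-Y(x)=\frac{3-x}{1+x}\ \text{ for }x\le3,\qquad 4-Y(x)=\frac{4(x-3)}{1+x}\ \text{ for }x\ge3.$$
In particular, $4-Y(x)\le x-3$ for $x\ge3$, and $4-Y(x)\ge|x-3|/4$ for $x\in[0,5]$.

*Case 1: some set $J$ has $\sum_{j\in J}x_j=2$.* Let $\beta$ be sustainable. By (7), no operator $j\ge1$ is short, so $\eta_j=\beta_j-\beta_j^-\ge0$. Put $\eta=\sum_{j\ge1}\eta_j$. By delegating $x_j$ to each $j\in J$, operator 0 earns at least
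$$\sum_{j\in J}x_j(4-\eta_j)\ge8-2\eta.$$
Since $u_0(\beta_0)\le4+4\beta_0$, we get $\beta_0\ge1-\eta/2$. Therefore $|\beta|\ge Def(f)+\eta/2>Del(f)$, and $f$ is not stable by Theorem 17(2).

*Case 2: there is no such set.* Take $\beta_j=\beta_j^-$ for $j\ge1$ and $\beta_0=1-\delta$, so that $|\beta|=Del(f)$. Only operator 0's constraint needs checking.

Suppose that she delegates amounts $\xi_j$ with sum 2, and put $d_j=\min\{\xi_j,|\xi_j-x_j|\}$. Rounding each $\xi_j$ to the nearer of $0$ and $x_j$ gives a subset sum within $\sum_jd_j$ of 2. Every subset sum differs from 2 by at least $2/M$, so $\sum_jd_j\ge2/M$. The new loads $3-x_j+\xi_j$ are at most 5. By the Cauchy–Schwarz inequality, her payoff is at most
$$8-\frac14\sum_j\xi_j|\xi_j-x_j|\le8-\frac14\sum_jd_j^2\le8-\frac1{mM^2}=u_0(1-\delta).$$
This value also exceeds $\epsilon_0$ and $rs_0$. So $\beta$ is sustainable, and $f$ is stable by Theorem 17(1).

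Thus $f$ is stable exactly when the PARTITION instance has no solution. ∎

## 7 Conclusion

Full pools are poor destinations for an operator who quits, so operators can jointly hold more delegation than their separate capacities suggest. For thick, anchored and tie-free draws, $Cap^*(f)$ measures this effect exactly. When the pools are also viable and uncrowded with light pledges, it yields a necessary and sufficient condition for ex post SPO stability.

Our necessary conditions do not cover thin sets of operators, where Lemma 5 does not exclude infeasible pools. For draws without an anchor, Theorem 6 characterizes the equilibria at each positive rate for which $S$ is thick, but we have no criterion in terms of totals. We also have no formula for the least sustainable total when $S$ is not viable. Finally, it would be useful to know how the equilibria between $Cap(f)$ and $Cap^*(f)$ affect the trade-offs among participation, decentralization and expenditure studied in [7].

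## References

[1] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. In *IEEE European Symposium on Security and Privacy*, pages 256–275, 2020.

[2] H. Gersbach, A. Mamageishvili and M. Schneider. Staking pools on blockchains. arXiv:2203.05838, 2022.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] N. A. G. Johnson, T. Diamandis, A. Evans, H. de Valence and G. Angeris. Concave pro-rata games. arXiv:2302.02126, 2023.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[6] A. Kiayias, E. Koutsoupias, E. Markakis and P. Tsamopoulos. Pool formation in oceanic games: Shapley value and proportional sharing. arXiv:2505.04422, 2025.

[7] A. Kiayias, E. Koutsoupias, F. Marmolejo-Cossio and A.-P. Stouka. Balancing participation and decentralization in proof-of-stake cryptocurrencies. arXiv:2407.08686, 2024.

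[8] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5:285–309, 1955.

[9] R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13:1341–1347, 1995.
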